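# THE MINIMAX RISK OF CONDITIONAL HAZARD ESTIMATION AT THE TEST RESPONSE FOR FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:**

• We determine the minimax risk for a conditional hazard function when the error is evaluated at a new response, with no lower bound on the survival function $S$. The data are i.i.d. and uncensored. The conditional density and survival function are $\alpha$-Hölder in a functional covariate, the density is $\beta$-Hölder in time, and the hazard is at most $MS^{-\gamma}$ with $\gamma\le 1/(\beta+1)$. At a fixed curve we obtain matching bounds for every design, every sample size and every $L^p$ loss, $1\le p<\infty$. Under smoothness alone, the minimax mean squared error is infinite for $\beta\le1$. For bounded hazards it has the form of the usual $k$-NN trade-off, but with the bias terms unsquared. For $0<\gamma<\min\{1/2,1/(\beta+1)\}$ we find its exact constant under exponential small ball probabilities. In the same range, for fractal designs with a continuous small ball function, a ratio built on two neighborhood sizes is rate optimal, while every rule that pools the responses of a deterministic number of neighbors loses a power of $n$.

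**Key-Words:**

• *functional data; conditional hazard function; k-NN estimator; minimax lower bound; exact constant; small ball probability.*

**AMS Subject Classification:**

• 62G05, 62G20, 62C20, 62N02.

## 1. INTRODUCTION

The conditional hazard function measures the instantaneous risk of failure given a covariate. It is often needed at late times, when few individuals remain at risk.

Kernel hazard estimation goes back to Watson and Leadbetter ([21]). For a functional covariate, in the framework of Ferraty and Vieu ([9]), rates were obtained by Ferraty *et al.* ([8]) and asymptotic normality by Quintela-del-Río ([19]). Attouch and Belabed ([1]), building on Burba *et al.* ([2]), treated the $k$ nearest neighbors ($k$-NN) version, and Chen ([4]) gave nonasymptotic $k$-NN bounds for survival curves. Minimax theory for the conditional hazard with Euclidean covariates was developed by Comte *et al.* ([5]) and Efromovich ([7]). For functional covariates, lower bounds are due to Mas ([16]) for regression and to Chagny and Roche ([3]) for the distribution function.

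As far as we know, these hazard results all concern times at which the survival function stays away from zero. The denominator of the hazard then converges at least as fast as the numerator; see Musta and Patilea ([17]) for a recent use of this fact. Small conditional survival probabilities are studied by Gardes and Girard ([10]), with extreme quantiles as the target.

Our question comes from Section 4.2 of [1]. The theorems of that paper hold at a fixed time, but its estimators are compared through their squared errors *at the responses of a test sample*. The survival probability at a test response is uniform on $(0,1)$, so this criterion visits every survival level. We ask how far the rate of [1] can be extended to it, by any estimator.

Let $\varphi_x$ be the small ball probability at the curve $x$, and put $r_k=\varphi_x^{-1}(k/n)^\alpha$. At a fixed time, the squared rate of [1] is $r_k^2+g^{2\beta}+1/(kg)$ up to a logarithm, where $g$ is the time bandwidth. Under the Hölder hypotheses (H1) and (H2) below, we prove that the minimax mean squared error at the test response has the following order, for every design. The minima are capped at one.

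| Further assumption | Minimax mean squared error at $x$ |
|---|---|
| none, $\beta\le 1$ | $+\infty$ |
| none, $\beta>1$ | $\min_k\,(r_k+1/k)^{(\beta-1)/(\beta+1)}$ |
| hazard at most $M$ | $\min_{k,g}\,\{r_k+g^\beta+1/(kg)\}$ |

In the second line, the rate is set by the denominator. All three lines are cases of one formula, which covers $L^p$ losses and a scale of tail conditions. For doubling designs it extends to a random test curve. For intermediate tails we also find the exact constant under exponential small ball probabilities, and we show that on fractal designs one pooled neighborhood cannot serve both numerator and denominator.

Several ideas are borrowed. The main lower bound uses Assouad's method (see Tsybakov ([20])). The gain in accuracy where a density is small is exploited by Patschkowski and Rohde ([18]), and tail-dominated rates for densities appear in Goldenshluger and Lepski ([11]). A regularized ratio under a density-weighted loss is used for score estimation by Wibisono *et al.* ([22]). The choice of $k$ from the observed radii follows Kpotufe ([14]), and the link between exact constants and optimal recovery is that of Donoho ([6]).

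Section 2 defines the risk and the estimators. Section 3 gives the hypotheses and the main results, and Section 4 applies them. Section 5 collects technical tools. The remaining proofs are in the Appendix.

## 2. MODELS AND ESTIMATORS

Let $(X_i,Y_i)_{1\le i\le n}$ be i.i.d. copies of $(X,Y)\in\mathcal E\times\mathbb R$. The space $(\mathcal E,d)$ is separable, and the semi-metric $d$ is symmetric and satisfies the triangle inequality. The law of $X$, called the design, is $\mu$. Given $X=x$, the response has density $f^x$, survival function $S^x$ and hazard $h^x=f^x/S^x$. For $1\le p<\infty$, the loss of an estimator $\widetilde h$ is

$$
\mathcal L_p(\widetilde h,x)=\int|\widetilde h^x(y)-h^x(y)|^p\,f^x(y)\,dy. \tag{2.1}
$$

The test error of [1] is the empirical version of $\int\mathcal L_2(\widetilde h,x)\,\mu(dx)$.

Order the pairs as $(X_{(i)},Y_{(i)})$ by distance to $x$, breaking ties by index, and let $H_k=d(x,X_{(k)})$. The estimator of [1] has the form

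$$
\widehat h^x=\frac{(\widehat F^x)'}{1-\widehat F^x},\qquad
\widehat F^x(y)=\frac{\sum_iK(d(x,X_i)/H_k)\,R((y-Y_i)/g)}{\sum_iK(d(x,X_i)/H_k)}, \tag{2.2}
$$

where $K\ge0$ and $R$ is a distribution function with a continuous, compactly supported density.

Fix $0<\alpha\le1$, $\beta>0$, $-\infty<\gamma\le1/(\beta+1)$ and $L,M>0$. Put $m=\lceil\beta\rceil-1$ and $\rho=d^\alpha$, which is again a semi-metric. Let $W$ be a $C^1$ kernel supported in $[-1,1]$, with $\int W=1$ and $\int t^iW(t)\,dt=0$ for $1\le i\le m$. Our building blocks are

$$
\widehat S_k(y)=\frac1k\sum_{i\le k}\mathbf 1\{Y_{(i)}>y\},\qquad
\widehat f_{k,g}(y)=\frac1{kg}\sum_{i\le k}W\Big(\frac{y-Y_{(i)}}g\Big).
$$

Let $\varphi_x(r)=\mathbb P(d(x,X)\le r)$, $\varphi_x^{-1}(t)=\inf\{r\ge0:\varphi_x(r)\ge t\}$ and $r_k=\varphi_x^{-1}(k/n)^\alpha$. Minima in $k$ run over $\{1,\dots,n\}$. For $v,s\in(0,1]$, define

$$
A(v)=\min_k\big\{r_k+(v/k)^{\beta/(2\beta+1)}\big\},\qquad B(s)=\min_k\big\{r_k+(s/k)^{1/2}\big\},
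$$

$$
\varepsilon(s)=\min\Big\{1,\ \max\Big(\frac{A(s^{1-\gamma})}{s^{1-\gamma}},\frac{B(s)}s\Big)\Big\},\qquad
\Psi=\int_0^1s^{-p\gamma}\varepsilon(s)^p\,ds. \tag{2.3}
$$

The two ratios in (2.3) are the relative errors of the numerator and of the denominator at survival level $s$. We also need

$$
a=\min_k\big\{r_k+k^{-\beta/(\beta+1)}\big\},\quad b=\min_k\{r_k+k^{-1}\},\quad
\sigma=\min\big\{1,\max(a^{1/(1-\gamma)},b)\big\}. \tag{2.4}
$$

A subscript indicates the curve when needed. A hat on one of these quantities means that $r_k$ is replaced by the observed $\widehat r_k=H_k^\alpha$.

**A ratio with two neighborhood sizes.** Let $k_0$ attain $\widehat a$, let $l_0$ attain $\widehat b$, and put $g_0=k_0^{-1/(\beta+1)}$. Set

$$
\overline h^x(y)=\frac{\widehat f_{k_0,g_0}(y)}{\max\{\widehat S_{l_0}(y),\widehat\sigma\}}\,\mathbf 1\{\widehat\sigma<1\}. \tag{2.5}
$$

**A ratio tuned to the survival level.** For $t\in\{1,\frac12,\frac14,\dots\}$, let $k(t)$ attain $\widehat A(t^{1-\gamma})$, let $l(t)$ attain $\widehat B(t)$, and put $g(t)=(t^{1-\gamma}/k(t))^{1/(2\beta+1)}$. Let $\widehat h_t$ be the projection of $\widehat f_{k(t),g(t)}/\widehat S_{l(t)}$ onto $[0,5^{|\gamma|}Mt^{-\gamma}]$, with value zero where the denominator vanishes. Set

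$$
\check h^x(y)=\widehat h_{t(y)}(y), \tag{2.6}
$$

where $t(y)$ is the smallest such $t$ with $t\ge\min\{1,\widehat S_{l_0}(y)+\widehat b\}$.

Neither estimator uses $\mu$. Both use the parameters of the model, and we make no claim of adaptation to them.

## 3. MINIMAX PROPERTIES OF THE k-NN METHOD

### 3.1. The minimax rate

Write $[f]_\beta=\sup_{y\ne y'}|f^{(m)}(y)-f^{(m)}(y')|/|y-y'|^{\beta-m}$. Let $\mathcal F$ be the class of conditional densities such that, for all $z,z'\in\mathcal E$:

**(H1)** $\|f^z-f^{z'}\|_\infty\le L\rho(z,z')$ and $\|S^z-S^{z'}\|_\infty\le L\rho(z,z')$.

**(H2)** $[f^z]_\beta\le L$.

**(H3)** $f^z\le M(S^z)^{1-\gamma}$, that is, $h^z\le M(S^z)^{-\gamma}$.

For $\beta\le1$, (H1) and (H2) are a global form of the Lipschitz-type model of [1]. In (H3), $\gamma=0$ means a bounded hazard and $\gamma<0$ forces heavy tails. When $\gamma=1/(\beta+1)$ and $M$ is large enough, *(H3) follows from (H2)*, by Lemma 5.1.

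Our object is

$$
\mathcal R_{n,p}(x)=\inf_{\widetilde h}\ \sup_{f\in\mathcal F}\ \mathbb E\,\mathcal L_p(\widetilde h,x),
$$

where the estimators may depend on $\mu$. Unless otherwise stated, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $\alpha,\beta,\gamma,p,L,M,W$.

For comparison, Theorem 3.3 of [1] gives, at a fixed $y$, the almost complete rate $r_k+g^\beta+\sqrt{\log n/(kg)}$. Without the logarithm, its optimal value is of order $A(1)$.

**Theorem 3.1.** *Consider the class (H1)–(H3), any design $\mu$, any $x\in\mathcal E$, $n\ge1$ and $1\le p<\infty$. If $p\gamma\ge1$, then $\mathcal R_{n,p}(x)=\infty$. If $p\gamma<1$, then*

$$
c\,\Psi_x\le\mathcal R_{n,p}(x)\le\sup_{f\in\mathcal F}\mathbb E\,\mathcal L_p(\check h,x)\le C\,\Psi_x .
$$

**Proof:** The upper bound follows from Lemmas 3.1 and 3.2. For the lower bound, apply both cases of Lemma 3.3 with $Z_j=\{x\}$. The larger of the two values of $u_j(x)/w_j$ is at least $\varepsilon(s_j)/2$. Since $\varepsilon$ is nonincreasing,

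$$
\mathcal R_{n,p}(x)\ge c\sum_{j\ge1}s_j^{1-p\gamma}\varepsilon(s_j)^p\ge c\,\Psi_x .
$$

Finally $B(s)\ge\sqrt{s/n}$, so $\varepsilon=1$ on $(0,1/n]$. Hence $\Psi_x=\infty$ when $p\gamma\ge1$. □

**Lemma 3.1.** *If $p\gamma<1$, then $\mathbb E[\mathcal L_p(\check h,x)\mid X_1,\dots,X_n]\le C\widehat\Psi$ for every $f\in\mathcal F$.*

**Lemma 3.2.** *We have $\mathbb E\widehat\Psi\le C\Psi$.*

**Lemma 3.3.** *Let $s_j=2^{-j}$ for $j\ge1$, and consider either of two cases:*

- *Case A: $w_j=s_j^{1-\gamma}$ and $u_j(z)=\min\{w_j,A_z(w_j)/2\}$.*
- *Case B: $w_j=s_j$ and $u_j(z)=\min\{w_j,B_z(w_j)/2\}$.*

*For each $j$, let $Z_j\subset\mathcal E$ be a countable set such that the balls $\{\rho(z,\cdot)<u_j(z)\}$, $z\in Z_j$, are disjoint. Then there is a prior on $\mathcal F$ under which, for every estimator and every $x$, the mean of $\mathcal L_p(\widetilde h,x)$ is at least*

$$
c\sum_{j\ge1}s_j^{1-p\gamma}\sum_{z\in Z_j}\Big(\frac{u_j(z)}{w_j}\Big)^p\,\mathbf 1\{\rho(x,z)\le u_j(z)/2\}. \tag{3.1}
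$$

*If $\gamma\ge0$, the responses under this prior are nonnegative and have uniformly exponential tails.*

The last assertion shows that, for $\gamma\ge0$, adding the moment hypothesis (H8) of [1] does not improve the rate. For the squared error, the rate has a closed form.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $0\le\gamma<1/2$. Then*

$$
\mathcal R_{n,2}(x)\asymp\sigma^{1-2\gamma}.
$$

*If $\gamma>0$, the estimator (2.5) attains this rate.*

**Proof:** The rate follows from Theorem 3.1 and Lemma 5.3. The latter also gives $\widehat\sigma^{1-2\gamma}\le\widehat\Psi$, so the second assertion follows from Lemmas 3.2 and 3.4. □

**Lemma 3.4.** *If $0<\gamma<1/2$, then $\mathbb E[\mathcal L_2(\overline h,x)\mid X_1,\dots,X_n]\le C\widehat\sigma^{1-2\gamma}$ for every $f\in\mathcal F$.*

This gives the table of Section 1. For $\gamma=0$ we have $\sigma=\min(1,a)$, and $\min_g\{g^\beta+1/(kg)\}\asymp k^{-\beta/(\beta+1)}$. For $\gamma=1/(\beta+1)$ we have $a\le2b^{1-\gamma}$ whenever $b\le1$, so $\sigma\asymp\min(1,b)$. In that case $2\gamma\ge1$ exactly when $\beta\le1$.

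We now let the test curve be random as well. The local dimension of the design may vary from point to point.

**Theorem 3.3.** *Suppose that $\varphi_z(2r)\le C_0\varphi_z(r)$ for all $z\in\mathcal E$ and $r>0$. For the class (H1)–(H3) and $1\le p<\infty$, with constants depending also on $C_0$,*

$$
\inf_{\widetilde h}\ \sup_{f\in\mathcal F}\ \mathbb E\,|\widetilde h^X(Y)-h^X(Y)|^p\asymp\int\Psi_x\,\mu(dx),
$$

*where $(X,Y)$ is independent of the sample.*

**Proof:** For the upper bound, integrate Theorem 3.1 over $x$.

For the lower bound, inclusion of balls gives $r_k(z)\le r_k(z')+\rho(z,z')$. Hence each $u_j$ in Lemma 3.3 is positive, bounded and $\frac12$-Lipschitz for $\rho$. By the $5r$-covering theorem ([12], Theorem 1.2), there is a set $Z_j$ whose balls $\{\rho(z,\cdot)<u_j(z)\}$ are disjoint and whose fivefold dilates cover $\mathcal E$. It is countable by separability. On the dilate centered at $z$ we have $u_j\le4u_j(z)$. Doubling therefore gives

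$$
\int u_j^p\,d\mu\le C\sum_{z\in Z_j}u_j(z)^p\,\mu\{\rho(z,\cdot)\le u_j(z)/2\}.
$$

Integrate (3.1) over $x$, and add the two cases as in the proof of Theorem 3.1. □

### 3.2. The exact constant

We add a hypothesis typical of infinite-dimensional covariates.

**(H4)** For some $c_0,\tau>0$, $-\log\varphi_x(r)\sim c_0r^{-\tau}$ as $r\downarrow0$.

**Theorem 3.4.** *Consider the class (H1)–(H3) with $0<\gamma<1/(\beta+1)$. Assume (H4), let $1\le p<1/\gamma$, and put $\delta_n=L(c_0/\log n)^{\alpha/\tau}$. Then, as $n\to\infty$,*

$$
\mathcal R_{n,p}(x)\sim\Big(\frac M2\Big)^p\,\frac{\Gamma(1-p\gamma)\,\Gamma(p-1+p\gamma)}{\Gamma(p)}\,(2\delta_n)^{1-p\gamma}. \tag{3.2}
$$

*In particular, if also $\gamma<1/2$,*

$$
\mathcal R_{n,2}(x)\sim\frac{\pi\gamma}{2\sin(2\pi\gamma)}\,M^2\,(2\delta_n)^{1-2\gamma}.
$$

**Proof:** Put

$$
G_\delta(t)=\frac{M\delta\,t^{-\gamma}}{t+2\delta},\qquad \mathcal I(\delta)=\int_0^\infty G_\delta(t)^p\,dt .
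$$

The substitution $t=2\delta w$ gives a beta integral and shows that $\mathcal I(\delta_n)$ is the right side of (3.2). Now let $\eta\downarrow0$ in the next two lemmas. The case $p=2$ uses the reflection formula. □

**Lemma 3.5.** *Under the hypotheses of Theorem 3.4, for each $\eta\in(0,1)$,*
$$\mathcal R_{n,p}(x)\le(1+2\eta+o(1))\,\mathcal I((1+2\eta)\delta_n).$$

**Lemma 3.6.** *Under the hypotheses of Theorem 3.4, for each $\eta\in(0,1)$,*
$$\mathcal R_{n,p}(x)\ge(1-o(1))\,\mathcal I((1-\eta)\delta_n).$$

## 4. APPLICATIONS

In this section the constants may also depend on $\varphi_x$.

### 4.1. Fractal designs

Suppose that $\varphi_x(r)\asymp r^\tau$ for small $r$, with $\tau>0$. Put $D=\tau/\alpha$ and $\Delta=D+1/\beta$. The fixed-time rate is then $A(1)\asymp n^{-1/(2+\Delta)}$.

**Corollary 4.1.** *For such a design and $p\gamma<1$, as $n\to\infty$,*

$$
\mathcal R_{n,p}(x)\asymp n^{-\nu_0}(\log n)^{\mathbf 1\{\nu_0=\nu_1\}}+n^{-\nu_1}+n^{-\nu_2},
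$$

$$
\nu_0=\frac p{2+\Delta},\qquad\nu_1=\frac{1-p\gamma}{(1-\gamma)(1+\Delta)},\qquad\nu_2=\frac{1-p\gamma}{1+D}.
$$

**Proof:** We have $r_k\ge c(k/n)^{1/D}$ for all $k$, and the reverse bound holds for $k\le cn$. Balancing the terms of $A$ and of $B$ gives

$$
\varepsilon(s)\asymp\min\big\{1,(ns^{(1-\gamma)(1+\Delta)})^{-1/(2+\Delta)}\big\}+\min\big\{1,(ns^{1+D})^{-1/(2+D)}\big\}.
$$

Indeed, whenever one of these minima is below one, the corresponding balancing value of $k$ is at least one and is $o(n)$.

In (2.3), the first summand contributes the first two terms of the claim. The second contributes $n^{-\nu_2}$, plus a term of order at most $n^{-p/(2+D)}\log n=o(n^{-\nu_0})$. □

The three exponents come from the bulk, the tail of the numerator and the tail of the denominator. For bounded hazards, the risk has the fixed-time order $n^{-\nu_0}$ if and only if $p<(2+\Delta)/(1+\Delta)$. This always excludes $p=2$.

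For $p=2$, the fixed-time order holds if and only if $\gamma<-\Delta/2$. With $\gamma<0$, (H3) gives $((S^x)^\gamma)'\le M|\gamma|$, so the moment of order $1/|\gamma|$ is infinite. Thus, on this scale of classes, the rate of [1] extends to the squared error at the test response only when the moment hypothesis of [1] fails throughout the class.

### 4.2. A Brownian covariate

Let $X$ be Brownian motion on $[0,1]$ with the uniform distance, and take $x=0$ and $\alpha=\beta=1$. Then (H4) holds with $\tau=2$ and $c_0=\pi^2/8$ (see [15]). The squared fixed-time rate is $1/\log n$.

At the test response, the minimax mean squared error is infinite under smoothness alone. It is of order $(\log n)^{-1/2}$ for bounded hazards. For $\gamma=1/4$ it is equivalent to

$$
\frac\pi8\,M^2\sqrt{\pi L}\,(2\log n)^{-1/4}.
$$

### 4.3. Limits of a single neighborhood

The estimator (2.5) differs from (2.2) in two main ways: its denominator has a floor, and it uses two neighborhood sizes. The next two results show why.

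**Proposition 4.1.** *If $f^x$ is continuous and positive on $\mathbb R$, then $\mathcal L_p(\widehat h,x)=\infty$ for all $p\ge1$, all $k$ and $g$, and every sample for which (2.2) is defined.*

**Proof:** The function $\widehat F^x$ is a $C^1$ distribution function with a finite right endpoint $y^*$. Since $\widehat h^x=-(\log(1-\widehat F^x))'$, its integral over $(y^*-1,y^*)$ is infinite. On this interval, $h^x$ is bounded and $f^x$ is bounded away from zero. □

Call an estimator a *pooled $k$-NN rule* if it depends on the data only through the measure $k^{-1}\sum_{i\le k}\delta_{Y_{(i)}}$, with $k$ deterministic. This includes (2.2) with the uniform kernel $K$, together with any bandwidths and truncations computed from the pooled responses.

**Theorem 4.1.** *Consider the class (H1)–(H3) with $0\le\gamma<1/2$. Let the design be as in Section 4.1, with $\varphi_x$ continuous, and put $\vartheta=(1-\gamma)(1+1/\beta)\ge1$. Every pooled $k$-NN rule satisfies*

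$$
\sup_{f\in\mathcal F}\mathbb E\,\mathcal L_2(\widetilde h,x)\ge c\,\big\{(k/n)^{1/D}+k^{-1/\vartheta}\big\}^{1-2\gamma}\ge c\,n^{-(1-2\gamma)/(\vartheta+D)}.
$$

The proof is in the Appendix. By Theorem 3.2, the minimax exponent is

$$
\frac{1-2\gamma}{\max\{1+D,\ \vartheta+(1-\gamma)D\}}.
$$

This is strictly larger when $0<\gamma<1/(\beta+1)$.

For example, take $\alpha=\beta=\tau=1$ and $\gamma=1/3$. The squared fixed-time rate is $n^{-1/2}$, and the minimax rate, attained by (2.5), is $n^{-1/6}$. No pooled rule does better than $n^{-1/7}$. With the choice $k\asymp n^{3/4}$, which is optimal at a fixed time, none does better than $n^{-1/12}$.

## 5. GENERAL TECHNICAL TOOLS

We use two elementary facts without further comment. First, $S^x(Y)$ is uniform on $(0,1)$ when $Y$ has density $f^x$. Second, for a locally finite sum of functions supported on intervals with disjoint interiors, $[\cdot]_\beta$ is at most twice the supremum of the individual seminorms.

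The first lemma is an inequality of Landau–Kolmogorov type.

**Lemma 5.1.** *A density $f$ with $[f]_\beta\le L$ and survival function $S$ satisfies $f\le C_\beta L^{1/(\beta+1)}S^{\beta/(\beta+1)}$.*

**Proof:** Take a bounded kernel supported in $[0,1]$ with the same moment conditions as $W$, and integrate it against $t\mapsto f(y+gt)$. Taylor's formula gives $f(y)\le C_\beta(S(y)/g+Lg^\beta)$ for all $g>0$. Optimize in $g$. □

From now on, $\|\cdot\|_q$ with $q<\infty$ denotes the $L^q$ norm conditional on $X_1,\dots,X_n$.

**Lemma 5.2.** *Let $f\in\mathcal F$, $s=S^x(y)$ and $q\ge1$. If $k$ and $g$ depend only on the covariates, then*

$$
\|\widehat S_k(y)-s\|_q\le C_q\Big(\widehat r_k+\sqrt{\frac sk}+\frac1k\Big),
$$

$$
\|\widehat f_{k,g}(y)-f^x(y)\|_q\le C_q\Big(\widehat r_k+g^\beta+\sqrt{\frac{s^{1-\gamma}}{kg}}+\frac1{kg}\Big).
$$

**Proof:** By Bernstein's inequality, a sum of independent centered variables bounded by $\omega$, with total variance $V$, has $L^q$ norm at most $C_q(\sqrt V+\omega)$.

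For $\widehat S_k$, the bias is at most $L\widehat r_k$. Moreover $V\le(s+L\widehat r_k)/k$ and $\omega\le1/k$.

For $\widehat f_{k,g}$, the bias is at most $C(\widehat r_k+g^\beta)$, and $\omega\le C/(kg)$. By (H3), $f^x\le Ms^{1-\gamma}$ on $[y,y+g]$. On $[y-g,y+g]$, the function $f^x$ is within $Lg^\beta$ of a polynomial of degree at most $m$. The sup norms of such a polynomial on these two intervals are comparable. Hence $f^x\le C(s^{1-\gamma}+g^\beta)$ on the larger interval, and $V\le C(s^{1-\gamma}+g^\beta+\widehat r_k)/(kg)$.

In both cases, conclude with $\sqrt{uv}\le u+v$. □

**Lemma 5.3.** *The following statements hold with or without hats.*

1. *The function $\varepsilon$ is nonincreasing, and $\varepsilon(t)\asymp\varepsilon(s)$ for $s/2\le t\le5s$.*
2. *We have $\varepsilon=1$ on $(0,\sigma]$, and $\varepsilon(s)\ge\min(1,b/s)$.*
3. *If $p=2$ and $0\le\gamma<1/2$, then $\sigma^{1-2\gamma}\le\Psi\le C\sigma^{1-2\gamma}$.*

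**Proof:** Part 1 holds because $A$ and $B$ are nondecreasing, while $A(v)/v$ and $B(s)/s$ are nonincreasing.

The number $(v/k)^{\beta/(2\beta+1)}$ is a weighted geometric mean of $v$ and $k^{-\beta/(\beta+1)}$. Hence $A(v)\ge\min(v,a)$, and similarly $B(s)\ge\min(s,b)$. This proves part 2 and the lower bound in part 3.

For the upper bound we may assume $\sigma<1$. Let $s\ge\sigma$. Inserting the minimizers of (2.4) gives

$$
\frac{A(s^{1-\gamma})}{s^{1-\gamma}}\le2\Big(\frac\sigma s\Big)^{\lambda},\qquad\frac{B(s)}s\le2\Big(\frac\sigma s\Big)^{1/2},\qquad\lambda=\frac{(1-\gamma)(\beta+1)}{2\beta+1}.
$$

Since $2\gamma+2\lambda>1$, the first ratio contributes at most $C\sigma^{1-2\gamma}$ to $\Psi$. So does the second when $\gamma>0$.

If $\gamma=0$, then $\sigma=a$, and we insert the minimizer of $a$ into $B$ instead. This gives $B(s)\le a+(sa^{1+1/\beta})^{1/2}$, and therefore

$$
\int_a^1(B(s)/s)^2\,ds\le2a+2a^{1+1/\beta}\log(1/a)\le Ca.\qquad\square
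$$

## APPENDIX

### Proofs for Section 3.1

**Proof of Lemma 3.1:** Condition on the covariates. Fix $y$ with $s=S^x(y)>0$, and write $f=f^x(y)$ and $h=h^x(y)\le Ms^{-\gamma}$. With $b_1=\min(1,\widehat b)$, we always have

$$
b_1\le t(y)\le2(\widehat S_{l_0}(y)+b_1). \tag{A.1}
$$

*Step 1: a correct level.* Let $t\in[s/2,5s]$ be one of the dyadic levels. The projection interval contains $h$, and $|\widehat h_t-h|\le Cs^{-\gamma}$. Also,

$$
|\widehat h_t-h|\le\frac Cs\Big(|\widehat f_{k(t),g(t)}-f|+s^{-\gamma}|\widehat S_{l(t)}-s|\Big). \tag{A.2}
$$

If $\widehat S_{l(t)}<s/2$, this follows from the preceding bound. Otherwise it follows from the identity $\widehat f/\widehat S-h=\{\widehat f-f+h(s-\widehat S)\}/\widehat S$.

Suppose that $\widehat\varepsilon(t)<1$. Write $v=t^{1-\gamma}$ and drop the argument $t$ from $k,l,g$. Then $\widehat A(v)<v$ and $\widehat B(t)<t$, so

$$
\sqrt{\frac v{kg}}=g^\beta\le\widehat A(v),\qquad\frac1{kg}=\frac{g^{2\beta}}v\le\widehat A(v),\qquad\frac1l\le\frac{\widehat B(t)^2}t\le\widehat B(t).
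$$

Lemma 5.2, (A.2) and Lemma 5.3 now give

$$
\|\widehat h_t-h\|_p\le Cs^{-\gamma}\widehat\varepsilon(t)\le Cs^{-\gamma}\widehat\varepsilon(s). \tag{A.3}
$$

If $\widehat\varepsilon(t)=1$, (A.3) follows from $|\widehat h_t-h|\le Cs^{-\gamma}$.

*Step 2: the case $s\ge\widehat b$.* Put $\xi=|\widehat S_{l_0}(y)-s|/s$. By Lemma 5.2, $\|\xi\|_q\le C_q(b_1/s)^{1/2}$.

On $\{\xi\le1/2\}$, the level $t(y)$ lies in $[s/2,5s]$. This interval contains at most four dyadic levels, and (A.3) applies to each.

On $\{\xi>1/2\}$, (A.1) gives $b_1/s\le t(y)/s\le10\xi$. Hence

$$
|\check h^x(y)-h|\le Cs^{-\gamma}\{(s/b_1)^{|\gamma|}+\xi^{|\gamma|}\}.
$$

By Markov's inequality with $q=2p(1+|\gamma|)$, this event contributes at most $Cs^{-p\gamma}(b_1/s)^p$ to the $p$th moment. Since $b_1/s\le\widehat\varepsilon(s)$, we obtain

$$
\|\check h^x(y)-h\|_p^p\le Cs^{-p\gamma}\widehat\varepsilon(s)^p .
$$

*Step 3: the case $s<\widehat b$.* Here $\|\widehat S_{l_0}(y)\|_q\le C_qb_1$. By (A.1),

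$$
\|\check h^x(y)-h\|_p^p\le C(b_1^{-p\gamma}+s^{-p\gamma}).
$$

The integral of this bound over $s\in(0,b_1]$ is at most $C\widehat\Psi$, because $\widehat\varepsilon=1$ on that interval.

Integrating Steps 2 and 3 against $f^x(y)\,dy$ proves the lemma. □

**Proof of Lemma 3.2:** Fix $s$. We show that $\mathbb E\,\widehat\varepsilon(s)^p\le C\varepsilon(s)^p$, and we may assume $\varepsilon(s)<1$. Let $k$ attain $A(s^{1-\gamma})$ and let $l$ attain $B(s)$.

The number of indices $i$ with $\rho(x,X_i)\le r_k$ is binomial with mean at least $k$. Chernoff's bound gives $\mathbb P(\widehat r_{\lceil k/2\rceil}>r_k)\le e^{-k/8}$, and likewise for $l$. Outside these two events, $\widehat\varepsilon(s)\le\sqrt2\,\varepsilon(s)$.

Finally, $\varepsilon(s)\ge\max(k^{-1/2},l^{-1/2})$, so $e^{-k/8}+e^{-l/8}\le C\varepsilon(s)^p$. Since $\widehat\varepsilon\le1$, the claim follows. □

**Proof of Lemma 3.3:** At each survival level we place a spike between two reservoirs of mass. In Case A we perturb the shape of the spike. In Case B we move mass from one reservoir to the other, which changes the hazard on the spike without changing the density there.

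*Step 1: the base density.* Fix a $C^\infty$ density $\chi\le2$, supported in $[0,1]$, with $\chi\ge1$ on $[1/4,3/4]$. For an interval $I$, let $\chi_I$ be the affinely rescaled density on $I$, and let $I^\circ$ be the middle half of $I$.

Starting at zero, place consecutive intervals $J_1^-,I_1,J_1^+,J_2^-,I_2,J_2^+,\dots$ with

$$
|I_j|=\Lambda s_j^\gamma,\qquad|J_j^\pm|=\Lambda\max(1,s_j^\gamma).
$$

Put

$$
f_0=\sum_{j\ge1}\frac{s_j}3\big(\chi_{J_j^-}+\chi_{I_j}+\chi_{J_j^+}\big),
$$

and let $S_0$ be its survival function. On the $j$th group of three intervals, $s_j\le S_0\le2s_j$ and $f_0\le s_j^{1-\gamma}/\Lambda$. On $I_j^\circ$, we have $f_0\ge s_j^{1-\gamma}/(3\Lambda)$.

Since $\gamma(1+\beta)\le1$, we have $[f_0]_\beta\le C\Lambda^{-1-\beta}$. Fix $\Lambda\ge\max(1,2/M)$ so large that this is at most $L/2$.

*Step 2: the moves.* For a level $j$ and an amplitude $0<u\le w_j$, we define a finite family of functions $\psi$, called moves. Each has a cell containing its support, and a test set $T$ inside the cell.

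In Case A, let $N=\lfloor s_j^\gamma u^{-1/\beta}\rfloor$. We have $N\ge1$ because $(1-\gamma)/\beta\ge\gamma$. Divide $I_j^\circ$ into $N$ equal cells. The left and right halves $P,Q$ of a cell have length $\ell\asymp u^{1/\beta}$. The move of this cell is $\psi=\ell(\chi_P-\chi_Q)$, with $T=P^\circ$.

In Case B there is one move, $\psi=\chi_{J_j^-}-\chi_{J_j^+}$. Its cell is the whole $j$th group, and $T=I_j^\circ$.

Write $\overline\psi(y)=\int_{-\infty}^y\psi$, which vanishes outside the cell. Step 1 gives, in both cases,

$$
|\psi|\le C\min(1,f_0/w_j),\qquad0\le\overline\psi\le C,\qquad[u\psi]_\beta\le C, \tag{A.4}
$$

and

$$
\int\frac{\psi^2}{f_0}\le\frac{Cu^{1/\beta}}{w_j}\ \text{ in Case A},\qquad\int\frac{\psi^2}{f_0}=\frac6{w_j}\ \text{ in Case B}. \tag{A.5}
$$

On $T$ we have $\psi\ge1$ in Case A, while $\psi=0$ and $\overline\psi=1$ in Case B. Therefore

$$
\frac\psi{S_0}+\frac{f_0\overline\psi}{S_0^2}\ge\frac{c\,s_j^{-\gamma}}{w_j}\quad\text{on }T. \tag{A.6}
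$$

The test sets of the family have total $f_0$-mass at least $s_j/24$.

*Step 3: the prior.* Let $\iota=(j,z,\psi)$ range over $j\ge1$, $z\in Z_j$ and the moves of level $j$ and amplitude $u_j(z)$. For independent uniform signs $\theta_\iota$, put

$$
f_\theta^{z'}(y)=f_0(y)+\kappa\sum_\iota\theta_\iota\,\big(u_j(z)-\rho(z,z')\big)_+\,\psi(y).
$$

For each $(z',y)$, at most one index has $z'$ in its ball and $y$ in the interior of its cell. By (A.4), if $\kappa>0$ is a small enough constant, then $f_0/2\le f_\theta^{z'}\le3f_0/2$ and (H1) and (H2) hold.

Each group keeps its mass, so $S_\theta^{z'}\ge s_j$ on the $j$th group. This gives (H3). If $\gamma\ge0$, every group has length at most $3\Lambda$, which gives the exponential tails.

*Step 4: a single sign cannot be tested.* Fix $\iota$, and put $u=u_j(z)$ and $\nu=n\mu\{\rho(z,\cdot)\le u\}$. We claim that

$$
\nu u^{2+1/\beta}\le2w_j\ \text{ in Case A},\qquad\nu u^2\le2w_j\ \text{ in Case B}. \tag{A.7}
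$$

For $\nu<1$ this follows from $u\le w_j\le1$. Otherwise let $k=\lfloor\nu\rfloor$, so that $r_k(z)\le u$. In Case A,

$$
2u\le A_z(w_j)\le u+(w_j/k)^{\beta/(2\beta+1)},
$$

and $\nu\le2k$ gives (A.7). Case B is the same with exponent $1/2$.

Now flip $\theta_\iota$, keeping the other signs fixed. By (A.5) and (A.7), the squared Hellinger distance between the two laws of the sample is at most

$$
2\kappa^2\nu u^2\int\psi^2/f_0\le C\kappa^2 .
$$

For small $\kappa$, their total variation distance is at most $1/2$.

*Step 5: separation of the hazards.* Let $\rho(x,z)\le u/2$ and $y\in T$. Put $t=\kappa(u-\rho(x,z))\ge\kappa u/2$. The value $h_\theta^x(y)$ depends only on $\theta_\iota$, and equals $h_\pm=(f_0\pm t\psi)/(S_0\mp t\overline\psi)$. By (A.6),

$$
h_+-h_-=\frac{2t(\psi S_0+f_0\overline\psi)}{S_0^2-t^2\overline\psi^2}\ge c\,s_j^{-\gamma}\frac u{w_j}. \tag{A.8}
$$

Any real number is at distance at least $(h_+-h_-)/2$ from one of $h_\pm$. By Step 4, the mean of $|\widetilde h^x(y)-h_\theta^x(y)|^p$ over the prior and the sample is thus at least $c(s_j^{-\gamma}u/w_j)^p$.

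Use $f_\theta^x\ge f_0/2$ and integrate over the test sets. For fixed $x$, the sets involved are disjoint, and summing gives (3.1). □

**Proof of Lemma 3.4:** If $\widehat\sigma=1$, the loss is at most $M^2/(1-2\gamma)$. Assume $\widehat\sigma<1$, so that $\widehat a\le\widehat\sigma^{1-\gamma}$ and $\widehat b\le\widehat\sigma$. Put $s=S^x(y)$, $s_1=\max(s,\widehat\sigma)$ and $V=\max(\widehat S_{l_0}(y),\widehat\sigma)$.

Since $g_0^\beta=1/(k_0g_0)\le\widehat a$, Lemma 5.2 gives

$$
\|\widehat f_{k_0,g_0}(y)-f^x(y)\|_4\le C(\widehat\sigma s_1)^{(1-\gamma)/2},\qquad\|V-s\|_4\le C(\widehat\sigma s_1)^{1/2}.
$$

For $s>\widehat\sigma$, the same lemma with $q=8$ bounds the conditional probability of $\{V<s/2\}$ by $C(\widehat\sigma/s)^4$. Hence $\|1/V\|_4\le C/s_1$ for all $s$.

Write $\overline h^x-h^x=\{\widehat f_{k_0,g_0}-f^x+h^x(s-V)\}/V$. The Cauchy–Schwarz inequality gives

$$
\|\overline h^x(y)-h^x(y)\|_2^2\le C\big(\widehat\sigma^{1-\gamma}s_1^{-1-\gamma}+\widehat\sigma\,s^{-2\gamma}s_1^{-1}\big).
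$$

For $0<\gamma<1/2$, the integral over $s\in(0,1)$ is at most $C\widehat\sigma^{1-2\gamma}$. □

### Proofs for Section 3.2

Here the constants may depend on $\eta$. By (H4),

$$
n\,\mathbb P\big(L\rho(x,X)\le(1\pm\eta)\delta_n\big)=n^{1-(1\pm\eta)^{-\tau/\alpha}+o(1)}. \tag{A.9}
$$

**Proof of Lemma 3.5:** Put $\delta=(1+2\eta)\delta_n$, $k=\lceil\exp\sqrt{\log n}\rceil$ and $g=k^{-1/8}$. We drop the superscript $x$.

*Step 1: uniform bands.* By (A.9) and Chernoff's bound, for large $n$ we have $L\widehat r_k\le(1+\eta)\delta_n$ except with probability at most $e^{-k/4}$.

Let $f_{\rm mix}=k^{-1}\sum_{i\le k}f^{X_{(i)}}$, with survival function $S_{\rm mix}$. These functions are within $L\widehat r_k$ of $f$ and $S$, and $[f_{\rm mix}]_\beta\le L$. Apply Hoeffding's inequality, conditionally on the covariates, at points where $S_{\rm mix}=i/k$. By monotonicity, $\|\widehat S_k-S_{\rm mix}\|_\infty\le2k^{-1/4}$ except with probability at most $2ke^{-2\sqrt k}$. Integration by parts then gives

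$$
\|\widehat f_{k,g}-f_{\rm mix}\|_\infty\le C(k^{-1/4}/g+g^\beta)=o(\delta_n).
$$

Consequently, uniformly over $\mathcal F$, the event

$$
\Omega=\{\|\widehat f_{k,g}-f\|_\infty\le\delta,\ \|\widehat S_k-S\|_\infty\le\delta\}
$$

fails with probability $O(\delta^q)$ for every $q$.

*Step 2: the estimator.* Define

$$
\underline f=(\widehat f_{k,g}-\delta)\,\mathbf 1\{\widehat f_{k,g}-\delta\ge\delta/\eta\},\qquad U(y)=\int_y^\infty\underline f,
$$

$$
\underline S=\max\big\{\widehat S_k-\delta,\ U,\ (\underline f/M)^{1/(1-\gamma)}\big\},\qquad
h^*=\frac{\underline f}2\Big(\frac1{\underline S}+\frac1{\underline S+2\delta}\Big),
$$

with $h^*=0$ where $\underline f=0$. Where $\underline f>0$, we have $h^*\le M\underline S^{-\gamma}\le C\delta^{-\gamma/(1-\gamma)}$. Since also $\int h^pf\le C$, the complement of $\Omega$ contributes $o(\delta^{1-p\gamma})$ to the risk.

*Step 3: the main term.* On $\Omega$ we have $\underline f\le f$. Each of the three terms defining $\underline S$ is therefore at most $S$, and $\underline S\le S\le\underline S+2\delta$.

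Where $\underline f>0$, we have $f\le\underline f+2\delta\le(1+2\eta)\underline f$. Since $G_\delta$ is decreasing, we also have there

$$
\Big|h^*-\frac{\underline f}S\Big|\le\frac{\delta\underline f}{\underline S(\underline S+2\delta)}\le G_\delta(\underline S)\le G_\delta(U).
$$

The change of variable $t=U(y)$ gives

$$
\int\Big|h^*-\frac{\underline f}S\Big|^pf\le(1+2\eta)\int G_\delta(U)^p\underline f\le(1+2\eta)\,\mathcal I(\delta).
$$

*Step 4: the remainder.* On $\Omega$, $f-\underline f\le(2+1/\eta)\delta$. Hence, for $\lambda\in(0,1)$,

$$
0\le h-\underline f/S\le\min(C\delta/S,\ MS^{-\gamma})\le C\delta^\lambda S^{-\gamma-\lambda(1-\gamma)}.
$$

Choose $1/p-\gamma<\lambda<(1/p-\gamma)/(1-\gamma)$, which is possible because $\gamma>0$. The $L^p(f\,dy)$ norm of the right side is then $O(\delta^\lambda)=o(\delta^{1/p-\gamma})$. Minkowski's inequality completes the proof. □

**Proof of Lemma 3.6:** *Step 1: a density that saturates (H3) near its endpoint.* Let $Q(y)=(-\gamma My)_+^{1/\gamma}$, so that $-Q'=MQ^{1-\gamma}$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For $\ell>0$, put

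$$
f_\ell(y)=\zeta(y/\ell)\,MQ(y)^{1-\gamma}=\ell^{1/\gamma-1}f_1(y/\ell).
$$

Since $1/\gamma-1>\beta$, the quantities $[f_\ell]_\beta$, $\|f_\ell\|_\infty$ and $\int f_\ell$ are finite and tend to zero with $\ell$. Also $\int_y^\infty f_\ell\ge\zeta(y/\ell)Q(y)$. Therefore $f_\ell(y)\le M(\int_y^\infty f_\ell)^{1-\gamma}$, with equality for $y\ge-\ell$.

Fix $\ell$ such that $[f_\ell]_\beta\le L/2$, $f_\ell\le1$ and $\int f_\ell=1/N$ for an integer $N$. Put $f_*=\sum_{i=0}^{N-1}f_\ell(\cdot+2i\ell)$, with survival function $S_*$. This is a compactly supported density, bounded by one, that satisfies (H2) and (H3). Equality holds in (H3) on $[-\ell,0]$.

*Step 2: two models.* Let $f_{\rm left}$ and $f_{\rm right}$ be translates of $f_*$ supported entirely to its left and to its right. Put $\delta=(1-\eta)\delta_n$ and $\omega(z)=(\delta-L\rho(x,z))_+$. For large $n$, define

$$
f_\pm^z=(1-2\delta)f_*+(\delta\mp\omega(z))f_{\rm left}+(\delta\pm\omega(z))f_{\rm right}.
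$$

Hypothesis (H1) holds because $f_*\le1$, and (H2) holds by convexity. Hypothesis (H3) holds because the supports are disjoint and $w\le w^{1-\gamma}$ for each weight $w\in[0,1]$.

By (A.9), with probability tending to one, $\omega(X_i)=0$ for all $i$. On this event the two laws of the sample coincide.

*Step 3: the loss.* For $y\in(-\ell,0)$, put $t=(1-2\delta)S_*(y)$. At the curve $x$, both densities equal $(1-2\delta)^\gamma Mt^{1-\gamma}$, while the two survival functions equal $t$ and $t+2\delta$. Half the difference of the hazards is thus $(1-2\delta)^\gamma G_\delta(t)$.

By convexity of $|\cdot|^p$, the average of the two losses of any function is at least

$$
(1-2\delta)^{p\gamma}\int_0^{(1-2\delta)Q(-\ell)}G_\delta(t)^p\,dt=(1-o(1))\,\mathcal I(\delta).
$$

Together with Step 2, this proves the lemma. □

### Proof for Section 4.3

**Proof of Theorem 4.1:** We prove the two terms separately.

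*The term $k^{-1/\vartheta}$.* Restrict to models in which $f^z$ does not depend on $z$. The pooled responses are then an i.i.d. sample of size $k$. Apply Theorem 3.2 to a one-point space $\mathcal E$ with sample size $k$. All radii vanish, so $\sigma=k^{-1/\vartheta}$, and the maximal risk is at least $ck^{-(1-2\gamma)/\vartheta}$.

*The term $(k/n)^{1/D}$.* Write $\rho(z)=\rho(x,z)$, so that $\mu\{\rho\le t\}\asymp t^D$ for small $t$. Take $u=c_1(k/n)^{1/D}$, with $c_1\le1/2$ so small that this estimate holds for $t\le c_1$ and that $n\mu\{\rho\le u\}\le k/2$. For a small fixed $\eta>0$, we have $\mu\{\eta u<\rho\le u/2\}\ge cu^D$. Hence there is $\lambda\in[0,C]$ such that

$$
\omega=(u/2-\rho)_+-\lambda\,\big(\min(\rho,u-\rho)\big)_+
$$

has $\mu$-integral zero. This function is $C$-Lipschitz for $\rho$, is bounded by $Cu$, vanishes on $\{\rho\ge u\}$, and equals $u/2$ at $x$.

Choose $j$ with $u\le s_j<2u$. Take $f_0$ and the Case B move $\psi$ of level $j$ from the proof of Lemma 3.3, and put $f_\pm^z=f_0\pm\kappa\,\omega(z)\psi$. For small $\kappa$, both models lie in $\mathcal F$, as in Step 3 of that proof. By (A.8), their hazards at $x$ differ by at least $cs_j^{-\gamma}$ on $I_j^\circ$. On this set both densities equal $f_0$, and its mass is at least $s_j/6$.

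Set $H_{n+1}=\infty$. By Markov's inequality, $\mathbb P(H_{k+1}^\alpha>u)\ge1/2$. Since $\varphi_x$ is continuous, given $H_{k+1}=r$ the $k$ nearest pairs, in random order, are i.i.d. with the law of $(X,Y)$ given $d(x,X)<r$ (see Kaufmann and Reiss ([13])). If $r^\alpha>u$, the zero integral of $\omega$ makes their response density equal to $f_0$ under both models.

The two laws of the pooled measure therefore share a component of mass at least $1/2$. The maximal risk is at least $cs_j^{1-2\gamma}\ge c(k/n)^{(1-2\gamma)/D}$.

Combining the two bounds and minimizing over $k$ completes the proof. □
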